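# Diagonal ellipsoids match full preconditioning in randomly initialized deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive gradient methods and ellipsoidal trust region methods use diagonal matrices because full ones are too expensive. We show that, in deep ReLU networks at initialization, this restriction need not cost anything in conditioning. Take any $n$ inputs of equal norm whose directions are $\phi$-separated, and a fully connected, bias-free, scalar-output network with He initialization. If the depth is of order $\phi^{-1}\log n$ and the width is $\sqrt n\cdot\mathrm{poly}(\log n,1/\phi)$, then with high probability diagonal preconditioners bring the $n$ nonzero eigenvalues of the Gauss-Newton matrix arbitrarily close to one. When the input dimension is at most the width, the number of weights is within a factor $\mathrm{poly}(\log n,1/\phi)$ of what a full preconditioner requires. In the same setting, the sphere and the RMSProp-type ellipsoids built from the Gauss-Newton diagonal leave a condition number of order at least $n/\text{depth}$. With one hidden layer and random inputs of low dimension, every diagonal preconditioner fails at every width. Finally, at width $n^{2/3}\cdot\mathrm{poly}(\log n,1/\phi)$, one gradient step with a label-independent diagonal preconditioner fits all labels in $[-1,1]$ exactly.

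## 1 Introduction

Fitting a neural network $f$ to examples $(x_i,y_i)\in\mathbb R^k\times\mathbb R$ by least squares is the finite-sum problem
$$
\min_{w\in\mathbb R^d}\Big[\mathcal L(w):=\tfrac12\sum_{i=1}^n\big(f(w,x_i)-y_i\big)^2\Big].
$$
Let $J\in\mathbb R^{n\times d}$ be the Jacobian of the $n$ predictions at the initial point $w_0$, and let $G:=J^\top J$ be the Gauss-Newton matrix. An ellipsoidal trust region (TR) method restricts its step $s$ to $\|s\|_A\le\Delta$, where $A\succ0$. We measure the quality of $A$ by
$$
\kappa(A):=\frac{\lambda_{\max}(JA^{-1}J^\top)}{\lambda_{\min}(JA^{-1}J^\top)},
$$
with $\kappa(A)=\infty$ if $J$ has rank below $n$. At rank $n$, this is the condition number of $A^{-1/2}GA^{-1/2}$ on its range. It controls the number of preconditioned gradient or conjugate gradient steps needed to minimize the Gauss-Newton model. Geometrically, $J$ maps the trust region to an ellipsoid of predictions with axis ratio $\sqrt{\kappa(A)}$.

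If $J$ has rank $n$, the full matrix $G+\epsilon I$ achieves $\kappa\to1$ as $\epsilon\to0$. In practice one uses diagonal matrices. Kohler, Adolphs and Lucchi [16] took the diagonal RMSProp matrix as the norm of a second-order TR method. They measured more diagonal mass in network Hessians than in random matrix baselines, suggested that full preconditioning may not repay its cost, and asked for a theoretical account and for better ellipsoids.

Diagonal mass alone gives no bound on $\kappa$. Our answer rests on a different property:

*In a sufficiently deep and wide random ReLU network, every training example owns a weight that no other example uses.*

Under the assumptions of Section 3.2 (separated inputs, He initialization, no biases, scalar output), we obtain three groups of results. In this summary the depth is $L\asymp\phi^{-1}\log n$, the input dimension is at most the width, and $\tilde O$ hides powers of $\log n$ and $1/\phi$.

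- **Diagonal matches full.** At width $\tilde O(\sqrt n)$, and hence with $\tilde O(n)$ weights, the infimum of $\kappa$ over diagonal matrices is $1$. An ellipsoid computed in two passes over the data has $\kappa\le1+\ln d$ (Theorem 1). This fails with one hidden layer (Proposition 1).
- **The usual ellipsoids miss this.** The sphere and the RMSProp-type functions of $\operatorname{diag}G$ have $\kappa=\Omega(n/L)$ (Theorem 2). At width $\tilde O(n)$, multiplying $\operatorname{diag}G$ by a usage count and one scalar per layer gives $\kappa=\tilde O(1)$ (Theorem 3).
- **The effect holds for finite steps.** At width $\tilde O(n^{2/3})$, one diagonally preconditioned step interpolates any labels in $[-1,1]$ (Theorem 4). At width $\tilde O(\sqrt n)$, with a centered and sufficiently scaled output, training all weights reduces the loss by a factor $\epsilon$ in $O(\log d\,\log(1/\epsilon))$ steps (Corollary 2).

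All results concern the training loss at or near initialization.

## 2 Related work

**Diagonal preconditioning.** The best diagonal preconditioner of a given matrix can be found by semidefinite programming [22], and it can be searched for during smooth, strongly convex optimization [17]. These methods do not tell us how good it is for a network. Das et al. [9] quantify the effect of Adam on diagonally dominant quadratics. Sareen et al. [23] relate symmetries of overparameterized networks to diagonal preconditioning. Meterez et al. [19] observe that the Adam preconditioner leaves the power law in the tail of the Gauss-Newton spectrum unchanged. Step sizes based on sparsity counts are classical in projection and coordinate methods [5, 11], and Lemma 1 is an inequality of that kind.

**Gauss-Newton methods and Hessian structure.** Measurements of diagonal mass go back to [3]. Dong et al. [10] establish a near block-diagonal Hessian structure for one hidden layer with many classes. Natural gradient descent converges quickly on wide networks [28]. The closest result to ours is that of Karakida and Osawa [14], who show in the infinite-width limit that layer-wise and unit-wise block approximations can retain this speed. We obtain optimal conditioning with blocks of size one and a nearly minimal number of weights.

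**Random deep networks.** We use the arc-cosine correlation map [7], whose finite-width concentration was studied in [8]. It is known that depth drives correlations to one [12], so that preactivations vary little across examples [18]. The conditioning of deep kernels is studied in [1, 27]. Vershynin [26] builds memorizing networks from random neurons that are made sparse by a large bias. Sparse neurons are central here too, but they come from the standard initialization.

The convergence theory of [2] for separated data requires a width polynomial in $n$. The eigenvalue bounds of [15, 21] for deep ReLU networks require a layer of width at least about $n$. Full rank with nearly $n$ weights is known for random data, with two layers [20] or smooth activations [4]. Theorem 1 gives it for deep ReLU networks on arbitrary separated data.

## 3 An alternative view on diagonal dominance

For a weight $e\in\{1,\dots,d\}$, let $J_e\in\mathbb R^n$ be its column of the Jacobian, and put
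$$
S_e:=\{i:J_{ie}\ne0\},\qquad N_e:=|S_e|,\qquad G_{ee}=\|J_e\|^2 .
$$
Weights with $N_e=0$ do not affect $\kappa$. We set $A_{ee}=1$ for them and omit them from all sums.

**Definition 1 (Private weight).** A weight $e$ is *private* to example $i$ if $S_e=\{i\}$.

### 3.1 From private weights to ellipsoids

**Lemma 1 (Diagonal bounds).** Let $A$ be diagonal with $A_{ee}=R_eG_{ee}$ and $R_e>0$. Then
$$
\operatorname{diag}_i\Big(\sum_{e:\,S_e=\{i\}}\frac1{R_e}\Big)\preceq JA^{-1}J^\top\preceq\operatorname{diag}_i\Big(\sum_{e:\,i\in S_e}\frac1{R_e}\Big).
$$

Private weights contribute equally to both sides, while shared weights appear only on the right. This suggests ranking the weights of each example by how widely they are shared. Define the *rank ellipsoid* by
$$
(A_{\rm rank})_{ee}:=G_{ee}\cdot\max_{i\in S_e}\#\{e':\ i\in S_{e'},\ N_{e'}\le N_e\}.
$$
One pass of per-example backpropagation gives all $G_{ee}$ and $N_e$, and a second gives the maxima. For $d\ge n$ this takes $O(nd)$ operations and $O(d)$ memory.

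**Corollary 1 (Rank ellipsoid).** If every example has a private weight, then
$$
I\preceq JA_{\rm rank}^{-1}J^\top\preceq(1+\ln d)\,I
\qquad\text{and}\qquad
\inf_{A\succ0\ \text{diagonal}}\kappa(A)=1 .
$$

### 3.2 Diagonal versus full preconditioning

We study networks with $L$ hidden layers of width $m$:
$$
h^0=x,\qquad h^\ell=(W^\ell h^{\ell-1})_+\quad(1\le\ell\le L),\qquad f(w,x)=v^\top h^L .
$$
Thus $d=mk+(L-1)m^2+m$. The initial weights are independent. Entries of $W^\ell$ are $\mathcal N(0,2/\text{fan-in})$ as in [13], and entries of $v$ are $\mathcal N(0,1/m)$.

**Assumption 1 (Separated inputs).** We have $n\ge3$, $\|x_i\|^2=k$, and $\|x_i-x_j\|\ge\phi\sqrt k$ for all $i\ne j$, where $\phi>0$.

Fix $\delta\in(0,1/2)$ and a sufficiently large absolute constant $C_0$, and put
$$
\lambda:=\ln\frac{20n^2mL}{\delta},\qquad \Gamma:=C_0\,L\,\lambda\;n^{C_0/(L\phi)} .
$$

**Assumption 2 (Depth and width).** $L\ge C_0/\phi$ and $m\ge\Gamma^5\sqrt n$.

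**Theorem 1 (Diagonal ellipsoids match full ones).** Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, every example has a private weight in $W^L$. Consequently $J$ has rank $n$,
$$
\inf_{A\succ0\ \text{diagonal}}\kappa(A)=1,\qquad\text{and}\qquad\kappa(A_{\rm rank})\le1+\ln d .
$$

For $L=\lceil C_0\phi^{-1}\ln n\rceil$, the last factor of $\Gamma$ is below $3$. Assumption 2 then holds at width $\sqrt n\cdot\mathrm{poly}(\ln(n/\delta),1/\phi)$. If $k\le m$, the network has $n\cdot\mathrm{poly}(\ln(n/\delta),1/\phi)$ weights. Every preconditioner, diagonal or not, has $\kappa=\infty$ when $d<n$. For fixed $\phi$, $\delta$ and $\beta>0$, a constant depth already suffices at width $n^{1/2+\beta}$ for large $n$.

The theorem also gives an exact form of diagonal dominance. The matrix $G$ has rank $n$, and it has a nonsingular $n\times n$ principal submatrix that is diagonal. The Hessian of $\mathcal L$ has the same submatrix, because $f$ is locally linear in $W^L$.

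A second hidden layer is necessary.

**Proposition 1 (One versus two hidden layers).** Let the inputs be independent and uniform on the sphere of radius $\sqrt k$. There are absolute constants $c,C>0$ such that the following hold.

1. Let $L=1$ and $n\ge Ck$. With probability at least $1-C\exp(-cn)$ over the inputs, $\kappa(A)\ge cn/k$ for every width, every value of the weights and every diagonal $A\succ0$.
2. Let $L=2$ and $m\ge n^{3.2}$, and let $n\to\infty$ with $k/\ln n\to\infty$. With probability tending to one, the infimum of $\kappa$ over diagonal matrices is $1$ at initialization.

For $k=\lceil\ln^2n\rceil$, adding one layer therefore lowers the best diagonal condition number from $\Omega(n/\ln^2n)$ to $1$.

## 4 Trust Region Methods with diagonal ellipsoids

### 4.1 Which ellipsoid?

With batch size one and residuals of equal magnitude, the expected squared gradient of weight $e$ is proportional to $G_{ee}$. We therefore model RMSProp-type ellipsoids as $(A_\psi)_{ee}=\psi(G_{ee})$. Call $\psi:(0,\infty)\to(0,\infty)$ *standard* if both $\psi(t)$ and $t/\psi(t)$ are nondecreasing. Examples are the sphere $\psi=1$, the choice $\psi(t)=t+\epsilon$ corresponding to [16], and the usual RMSProp choices $\sqrt{t+\epsilon}$ and $\sqrt t+\epsilon$.

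**Theorem 2 (Standard ellipsoids remain ill-conditioned).** Let Assumptions 1 and 2 hold. With probability at least $1-2\delta$, every standard $\psi$ satisfies
$$
\kappa(A_\psi)\ge c\,\delta\,nm^2/d ,
$$
where $c>0$ is absolute. If $k\le m$, this is at least $c\delta n/(L+1)$.

The cause is that a constant fraction of the weights in $W^L$ move most predictions in the same direction. In wider networks, one additional counter per weight corrects for this. Treat $v$ as layer $L+1$, and for $e$ in layer $\ell$ define
$$
(A_{\rm count})_{ee}:=c_\ell\,N_e\,G_{ee},\qquad
c_\ell:=\max_i\sum_{e'\text{ in layer }\ell:\ i\in S_{e'}}\frac1{N_{e'}} .
$$

**Theorem 3 (Count ellipsoid).** Let Assumptions 1 and 2 hold, and let $m\ge\Gamma^5n$. With probability at least $1-\delta$, $\kappa(A_{\rm count})\le\Gamma^3$.

### 4.2 Convergence

A preconditioned gradient step is a first-order ellipsoidal TR step [16]. To turn conditioning into convergence, the model must remain accurate along the step. The next theorem gives a region in which it is exact. The preconditioner $P$ plays the role of $A^{-1}$, and its zero entries correspond to frozen weights.

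**Theorem 4 (Interpolation in one step).** Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, there is a diagonal $P\succeq0$, depending only on the inputs and $w_0$, such that $JPJ^\top=I$ and the following holds. For all labels with
$$
\max_i|f(w_0,x_i)-y_i|\le\Gamma^{-11}\min\{m^{1/2},\,m^{3/2}/n\}, \tag{1}
$$
the step $s=-P\nabla\mathcal L(w_0)$ satisfies
$$
\mathcal L(w_0+ts)=(1-t)^2\mathcal L(w_0)\qquad(0\le t\le1).
$$
If also $m\ge\Gamma^8n^{2/3}+\Gamma^{24}$, then (1) holds for every $y\in[-1,1]^n$.

Thus the ratio of actual to predicted decrease for the quadratic model equals one, and the step ends at a global minimizer.

At the smallest width of Theorem 1, all weights can be trained with the rank ellipsoid if the output is rescaled as in [6].

**Corollary 2 (Training all weights).** On the event of Theorem 1, almost surely, the following holds for each $y\in\mathbb R^n$ and all sufficiently large $\alpha$. Let $\mathcal L_\alpha$ be the loss of the predictor $\alpha(f(w,\cdot)-f(w_0,\cdot))$, and let $\bar\kappa=1+\ln d$. With $A_{\rm rank}$ computed at $w_0$, the iteration
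$$
w_{t+1}=w_t-(\alpha^2\bar\kappa)^{-1}A_{\rm rank}^{-1}\nabla\mathcal L_\alpha(w_t)
$$
satisfies $\mathcal L_\alpha(w_t)\le\exp(-t/\bar\kappa)\,\mathcal L_\alpha(w_0)$ for all $t$.

## 5 Conclusion

For deep ReLU networks at initialization, diagonal ellipsoids can condition the training problem as well as full ones, on every separated dataset and with nearly as few weights. The standard functions of the Gauss-Newton diagonal do not achieve this. Counting the examples that use each weight supplies the missing information.

The powers of $\Gamma$ are not optimized, and we report no experiments, so we make no claim about practical network sizes. We also make no claim about test error. Matching a full preconditioner on the training predictions does not mean matching it elsewhere, and private weights are a mechanism for memorization. It remains open whether they survive long stretches of feature learning, and whether they have an analogue in networks with normalization layers or smooth activations.

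## Broader impact

This is a theoretical study, and we foresee no direct societal consequences.

# Appendix: Proofs

## A Notation

The letters $c,C,C_1$ denote positive absolute constants that do not depend on $C_0$. We take $C_0\ge100$, so $\Gamma\ge100L\lambda$. Note that $\phi\le2$. We write $h_i^\ell$ for the activations of example $i$, and set the derivative of the ReLU at zero to zero.

We use two standard inequalities repeatedly.

- **Slepian [24].** For a centered Gaussian vector with unit variances, $\Pr(z_j\le t_j\text{ for all }j)$ does not decrease when the correlation matrix is replaced by an entrywise larger one.
- **Chernoff.** Let $X$ be a sum of independent $[0,1]$-valued variables. If $\mathbb EX\ge\mu$, then $\Pr(X\le\mu/2)\le\exp(-\mu/8)$. If $\mathbb EX\le\mu$, then $\Pr(X\ge2\mu)\le\exp(-\mu/3)$.

An event is *exceptional* if its probability, conditional on the preceding layers, is at most $\exp(-\lambda)$. Each theorem discards fewer than $20n^2mL$ exceptional events, of total probability at most $\delta$.

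## B From private weights to ellipsoids

**Proof of Lemma 1.** We have
$$
JA^{-1}J^\top=\sum_e\frac1{R_e}\,\frac{J_eJ_e^\top}{\|J_e\|^2}.
$$
The matrix $J_eJ_e^\top/\|J_e\|^2$ projects onto a line in $\mathbb R^{S_e}$. It lies between $0$ and the coordinate projection onto $\mathbb R^{S_e}$, and equals that projection when $N_e=1$. Summing gives both bounds. ∎

**Proof of Corollary 1.** Suppose example $i$ has $p_i\ge1$ private weights. Each has $R_e=p_i$, so the lower bound in Lemma 1 is $I$.

List the weights with $i\in S_e$ in nondecreasing order of $N_e$. The $t$-th has $R_e\ge t$. The shared weights start at position $t\ge2$, so they contribute at most $\sum_{t=2}^d1/t\le\ln d$. This proves the upper bound.

Multiplying $R_e$ by $M$ for all shared weights gives $\kappa\le1+(\ln d)/M$. Let $M\to\infty$. ∎

## C Private weights in deep networks

### C.1 Proof sketch

Depth shrinks large angles faster than small ones. After many more than $1/\phi$ layers, all pairwise angles are therefore nearly equal, and of order $1/L$.

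A neuron then behaves as if its preactivations were a common random threshold plus small independent fluctuations. Slepian's inequality makes this precise using only entrywise bounds on the correlations. This matters because the correlation matrix has rank at most $m$, which may be far below $n$.

Since the threshold is random, neurons occur at all levels of sparsity. Each example belongs to the active set of a neuron in layer $L-1$ that fires on roughly $\sqrt n$ examples or fewer. Some neuron in layer $L$ singles the example out within that set. The weight joining the two neurons is private.

### C.2 Proof

Let $u_{ij}^\ell$ be one minus the cosine of the angle between $h_i^\ell$ and $h_j^\ell$.

**Lemma 2 (Depth equalizes angles).** Let Assumptions 1 and 2 hold. Outside $n^2\ell$ exceptional events determined by the first $\ell$ layers, $m/2\le\|h_i^\ell\|^2\le2m$ for all $i$. If moreover $L/2\le\ell\le L$, there is a number $u$ such that
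$$
u\le u_{ij}^\ell\le(1+\epsilon)u\quad(i\ne j),\qquad
\frac c{L^2}\le u\le\frac C{L^2},\qquad
u\le\epsilon:=\frac{C_1}{L\phi}\le\frac1{10}.
$$

*Proof.* For $u=1-\cos\theta$ with $\theta\in[0,\pi]$, put
$$
g(u):=u-\frac{\sin\theta-\theta\cos\theta}{\pi}.
$$
The arc-cosine formula [7] states that $2\,\mathbb E[z_+z'_+]=1-g(u)$ for standard Gaussians $z,z'$ with correlation $1-u$.

Since $g'(u)=1-\theta/\pi$, the function $g$ is increasing and concave, with $g(0)=0$ and $g(2)=1$. Hence $u/2\le g(u)\le u$. Integrating $\sqrt{2u}\le\theta\le\frac\pi2\sqrt{2u}$ gives
$$
0.3\,u^{3/2}\le u-g(u)\le0.5\,u^{3/2}.
$$
The mean value theorem then yields
$$
1/7\le g(u)^{-1/2}-u^{-1/2}\le1 . \tag{2}
$$

*Infinite width.* Let $g^\ell$ be the $\ell$-fold iterate of $g$, and put $\bar u_\ell=g^\ell(2)$. By (2), $\ell/7\le\bar u_\ell^{-1/2}\le\ell+1$. For $\ell_0=\lceil10/\phi\rceil$ we obtain $\bar u_{\ell_0}\le\phi^2/2\le u^0_{ij}$. Monotonicity and (2) give
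$$
\bar u_{\ell+\ell_0}\le g^\ell(u_{ij}^0)\le\bar u_\ell,\qquad
\frac{\bar u_\ell}{\bar u_{\ell+\ell_0}}\le\Big(1+\frac{7\ell_0}{\ell}\Big)^2 . \tag{3}
$$

*Finite width.* Condition on the first $\ell-1$ layers. Let $\Xi$ be $W^\ell$ rescaled to have standard Gaussian entries, and put
$$
p_i=\sqrt{2/m}\,\big(\Xi h_i^{\ell-1}/\|h_i^{\ell-1}\|\big)_+ .
$$
Then $h_i^\ell$ is parallel to $p_i$, and $\|h_i^\ell\|^2/m=\|p_i\|^2\,\|h_i^{\ell-1}\|^2/\text{fan-in}$.

Write $u=u_{ij}^{\ell-1}$. Each of $\|p_i\|^2$, $\|p_i-p_j\|^2$ and $\|p_i\|^2-\|p_j\|^2$ is an average of $m$ independent terms. Their means are $1$, $2g(u)$ and $0$. Because the ReLU is $1$-Lipschitz, the terms have subexponential norms at most $C$, $Cu$ and $C\sqrt u$, respectively. Bernstein's inequality [25] shows that, outside $n^2$ exceptional events,
$$
\big|\|p_i\|^2-1\big|\le\eta,\qquad
\big|\|p_i-p_j\|^2-2g(u)\big|\le\eta u,\qquad
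\big|\|p_i\|^2-\|p_j\|^2\big|\le\eta\sqrt u,
$$
where $\eta=C\sqrt{\lambda/m}$. Now use $g(u)\ge u/2$ and the identity
$$
\|p_i-p_j\|^2=(\|p_i\|-\|p_j\|)^2+2\|p_i\|\|p_j\|\,u_{ij}^\ell .
$$
They give
$$
\big|\ln u_{ij}^\ell-\ln g(u_{ij}^{\ell-1})\big|\le C\eta . \tag{4}
$$

Since $g$ is increasing and $g(u)/u$ is nonincreasing, the map $\ln u\mapsto\ln g(u)$ is $1$-Lipschitz. The errors (4) therefore accumulate to at most $CL\eta\le1/L$, where we used $m\ge\Gamma^5$. The bounds on $\|p_i\|$ give the claimed bounds on $\|h_i^\ell\|$. Together with (3) and $L\ge C_0/\phi$, this proves the lemma for $u=\min_{i\ne j}u_{ij}^\ell$. ∎

**Lemma 3 (Isolating one coordinate).** Let $(z_j)_{j\in T}$ be a centered Gaussian vector with unit variances and off-diagonal correlations in $[\rho_-,\rho_+]$. Assume $1/5\le\rho_-\le\rho_+<1$ and $\rho_+^2<\rho_-$. Put
$$
\sigma^2=\frac1{\rho_-}-1,\qquad\tilde\sigma^2=\frac{\rho_-}{\rho_+^2}-1,\qquad r=\frac\sigma{\tilde\sigma},\qquad t=\sqrt{2\ln(2|T|)} .
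$$
If $r\le2$, then for each $i\in T$,
$$
\Pr\Big(z_i\ge\frac\sigma{3t},\ \ z_j\le-\frac\sigma{3t}\ \text{ for all }j\ne i\Big)\ge\frac{c\,\sigma}{t^2}\,|T|^{-\sigma^2-r^2}.
$$

*Proof.* Note that $\sigma\le2$, $r\ge1$ and $t\ge1$. For independent standard Gaussians $\tau$ and $\xi_j$, define
$$
\tilde z_i=\frac{\tau+\tilde\sigma\xi_i}{\sqrt{1+\tilde\sigma^2}},\qquad
\tilde z_j=\frac{\tau+\sigma\xi_j}{\sqrt{1+\sigma^2}}\quad(j\ne i). \tag{5}
$$
The correlations involving $i$ equal $\rho_+$, and all others equal $\rho_-$. After negating coordinate $i$ in both vectors, the correlations of $\tilde z$ are entrywise at most those of $z$. By Slepian's inequality, it suffices to prove the bound for $\tilde z$.

The required event follows from the three independent events
$$
-\tau/\sigma\in[t+1/t,\ t+2/t],\qquad
\xi_j\le t\ \text{ for all }j\ne i,\qquad
\xi_i\ge r(t+3/t).
$$
Since $(t+3/t)^2\le t^2+15$, their probabilities are at least
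$$
c(\sigma/t)\exp(-\sigma^2t^2/2),\qquad 1/2,\qquad (c/t)\exp(-r^2t^2/2).
$$
Multiplying them proves the claim. ∎

Now take $\ell\in\{L-1,L\}$ and condition on the first $\ell-1$ layers satisfying Lemma 2. The neurons of layer $\ell$ are then independent and identically distributed. The preactivation of one neuron on example $i$ is $\varsigma_iz_i$, where $\varsigma_i\in[1,2]$ and $z$ is Gaussian with unit variances and correlations $1-u_{ij}^{\ell-1}$. Call $S=\{j:z_j>0\}$ its *active set*.

**Lemma 4 (Neurons at every level of sparsity).** Under this conditioning, the following hold for each example $i$.

- (a) For every set $T$ of examples containing $i$,
$$
\Pr\big(z_i\ge1/\Gamma,\ \ z_j\le-1/\Gamma\text{ for all }j\in T\setminus\{i\}\big)\ge\frac1{\Gamma|T|}.
$$
- (b) With $0/0:=0$, we have $\mathbb E\big[\mathbf 1\{i\in S\}/|S|\big]\le\Gamma/n$.
- (c) For every real $q\in[1,n]$,
$$
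\Pr\big(z_i\ge1/\Gamma,\ |S|\le2q\lambda\big)\ge\frac q{4\Gamma n}.
$$

*Proof.* Put $\rho_+=1-u$ and $\rho_-=1-(1+\epsilon)u$.

(a) In Lemma 3 we have
$$
\sigma^2=\frac{(1+\epsilon)u}{\rho_-}\in[u,2\epsilon],\qquad
\tilde\sigma^2=\frac{u(1-\epsilon-u)}{\rho_+^2}>0,\qquad
r^2\le\frac{1+\epsilon}{1-2\epsilon}\le1+4\epsilon .
$$
Also $\sigma\ge c/L$ and $t^2\le2\lambda$. The margin in Lemma 3 is thus at least $c/(L\sqrt\lambda)$, and the probability is at least $c/(L\lambda\,n^{6\epsilon}|T|)$. Both bounds suffice when $C_0$ is large.

(b) We have
$$
\frac{\mathbf 1\{i\in S\}}{|S|}=\int_0^1\mathbf 1\{z_i>0\}\prod_{j\ne i}\big(x+(1-x)\mathbf 1\{z_j\le0\}\big)\,dx .
$$
Expanding the product gives a nonnegative combination of orthant indicators. By Slepian's inequality, the expectation does not decrease if correlations involving $i$ are lowered to $\rho_-$ and all others are raised to $\rho_+$.

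This is the model (5) with the new parameters $\sigma^2=1/\rho_+-1$ and $\tilde\sigma^2=\rho_+/\rho_-^2-1$. The ratio $\tilde r=\tilde\sigma/\sigma$ satisfies
$$
1\le\tilde r^2\le(1+2\epsilon)/\rho_-^2\le1+6\epsilon .
$$
Example $i$ is active exactly when $\tau+\sigma\tilde r\xi_i>0$. If $\tilde r\xi_i$ were standard Gaussian, the examples would be exchangeable and the expectation would be at most $1/n$. On the event $|\xi_i|\le\sqrt{2\ln n}$, the density of $\tilde r\xi_i$ exceeds the standard density by a factor of at most $n^{\tilde r^2-1}$. The complementary event has probability at most $1/n$. The expectation is therefore at most $(n^{6\epsilon}+1)/n\le\Gamma/n$.

(c) Form $T$ by including $i$, and including every other example independently with probability $1/q$. Then $\mathbb E|T|\le2n/q$. Part (a) and Jensen's inequality give
$$
\Pr\big(z_i\ge1/\Gamma,\ S\cap T=\{i\}\big)\ge\frac q{2\Gamma n}.
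$$
If $|S|>2q\lambda$, then $T$ misses $S\setminus\{i\}$ with probability at most $\exp(-\lambda)\le1/(4\Gamma n)$. Subtracting this proves the claim. ∎

**Proof of Theorem 1.** Write $S_b^\ell$ for the active set of neuron $b$ in layer $\ell$. Put
$$
\nu=\max\{1,n/m\},\qquad m'=\min\{m,\lfloor4\Gamma\lambda n\rfloor\},\qquad q=4\Gamma\lambda n/m' .
$$
Then $1\le q\le n$ and $q\le4\Gamma\lambda\nu$.

*Layer $L-1$.* Condition on the first $L-2$ layers satisfying Lemma 2. Call a neuron $b\le m'$ *sparse* if $|S_b^{L-1}|\le2q\lambda$. By Lemma 4(c), the probability that no sparse neuron has activation at least $1/\Gamma$ on example $i$ is at most
$$
\exp\big(-m'q/(4\Gamma n)\big)=\exp(-\lambda).
$$
Outside $n$ exceptional events, we can choose such a neuron $b(i)$ for every $i$.

*Layer $L$.* Now condition on the first $L-1$ layers, satisfying Lemma 2 and the preceding conclusion. Let $\mathcal A_i$ be the set of neurons $a$ of layer $L$ such that:

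- $|v_a|\ge m^{-1/2}$;
- the preactivation of $a$ on example $i$ is at least $1/\Gamma$;
- its preactivation on every other example in $S^{L-1}_{b(i)}$ is at most $-1/\Gamma$.

The first condition has probability at least $1/4$ and is independent of the others. By Lemma 4(a), each $a$ independently belongs to $\mathcal A_i$ with probability at least
$$
\frac1{8\Gamma q\lambda}\ge\frac1{32\Gamma^2\lambda^2\nu}.
$$
Assumption 2 gives $m/\nu=\min\{m,m^2/n\}\ge\Gamma^5$, so $m/(32\Gamma^2\lambda^2\nu)\ge8\lambda$. By Chernoff's inequality, outside $n$ exceptional events,
$$
|\mathcal A_i|\ge\frac m{\nu\Gamma^4}>0\qquad\text{for all }i. \tag{6}
$$

For the weight $e=W^L_{ab}$ we have
$$
J_{je}=v_a\,\mathbf 1\{j\in S_a^L\}\,(h_j^{L-1})_b . \tag{7}
$$
If $b=b(i)$ and $a\in\mathcal A_i$, this column has support $S_a^L\cap S_b^{L-1}=\{i\}$. Every example thus has a private weight, and Corollary 1 applies. ∎

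**Proof of Theorem 3.** By Lemma 1 and the definition of $c_\ell$, each layer contributes at most $I$ to $JA_{\rm count}^{-1}J^\top$. Hence $\lambda_{\max}\le L+1$.

The output weight $v_a$ has support $S_a^L$. Apply Lemma 4(a) with $T$ equal to the whole dataset, Lemma 4(b), and Chernoff's inequality. Outside $2n$ exceptional events, every example has at least $m/(2\Gamma n)$ private output weights, and $c_{L+1}\le2m\Gamma/n$. Lemma 1 gives $\lambda_{\min}\ge1/(4\Gamma^2)$. Therefore $\kappa\le4(L+1)\Gamma^2\le\Gamma^3$. ∎

## D Convergence

**Proof of Theorem 4.** Keep the construction from the proof of Theorem 1. We need three more estimates.

First, Lemma 4(b) shows that a given neuron $b\le m'$ is sparse and active on example $j$ with probability at most $2q\lambda\Gamma/n$. The expected number of such neurons is at most $8\Gamma^2\lambda^2$. Outside $n$ exceptional events, each example therefore activates at most $\Gamma^4$ sparse neurons.

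Second, the Gaussian tail bound shows that all activations in layer $L-1$ are at most $\Gamma/2$, outside $nm$ exceptional events. Third, the same bound gives $|f(w_0,x_i)|\le\Gamma-1$ for all $i$, outside $n$ exceptional events.

Let $E_i=\{W^L_{a,b(i)}:a\in\mathcal A_i\}$. These sets are disjoint, since each consists of weights private to its example. By (6) and (7),
$$
Z_i:=\sum_{e\in E_i}|J_{ie}|\ge\frac{\sqrt m}{\nu\Gamma^5}.
$$
Set $P_{ee}=1/(Z_i|J_{ie}|)$ for $e\in E_i$, and $P_{ee}=0$ for all other weights. Then $JPJ^\top=I$, and $P$ does not depend on the labels.

Let $r_i=f(w_0,x_i)-y_i$, so that $s=-PJ^\top r$. Condition (1) reads $|r_i|\le\sqrt m/(\nu\Gamma^{11})$. For $e\in E_i$ it gives
$$
|s_e|=|r_i|/Z_i\le\Gamma^{-6}.
$$

Only $W^L$ moves. The preactivation of neuron $a$ on example $j$ changes only if some moving weight $W^L_{ab}$ has $j\in S_b^{L-1}$. In that case, the definition of the sets $\mathcal A_i$ shows that its initial magnitude is at least $1/\Gamma$. All these neurons $b$ are sparse, so the change is at most
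$$
\Gamma^4\cdot\frac\Gamma2\cdot\Gamma^{-6}=\frac1{2\Gamma}.
$$
No preactivation changes sign along the step. The predictions are therefore affine along it, and the residual at $w_0+ts$ is $r-tJPJ^\top r=(1-t)r$.

Finally, if $m\ge\Gamma^8n^{2/3}+\Gamma^{24}$, the right side of (1) is at least $\Gamma$. This covers all labels in $[-1,1]$. ∎

**Proof of Corollary 2.** This is the linearization argument of [6]. On the event of Theorem 1 all $h_i^\ell$ are nonzero, so almost surely no preactivation on the training set vanishes. The Jacobian $J(w)$ is then continuous near $w_0$.

Write $A=A_{\rm rank}$. By Corollary 1 and continuity, there is a closed ball around $w_0$ on which
$$
\big\|I-\bar\kappa^{-1}J(w')A^{-1}J(w)^\top\big\|\le1-\frac1{2\bar\kappa}\qquad\text{for all }w,w' .
$$
Let $r_t$ be the residual of the scaled predictor. The step is $-(\alpha\bar\kappa)^{-1}A^{-1}J(w_t)^\top r_t$. While the iterates stay in the ball, integrating along the step gives
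$$
\|r_{t+1}\|\le\Big(1-\frac1{2\bar\kappa}\Big)\|r_t\| .
$$
The step lengths then sum to at most $2\alpha^{-1}\|y\|\sup\|A^{-1}J(w)^\top\|$, with the supremum taken over the ball. For large $\alpha$ this is smaller than its radius, so by induction the iterates never leave it. Squaring the residual bound proves the claim. ∎

## E Limits of standard ellipsoids and shallow networks

**Proof of Theorem 2.** Put $K=JA_\psi^{-1}J^\top$ and $t_0=n/(16m)$.

*Largest eigenvalue.* Use the normalized preactivations $z$ from Lemma 4. Call a neuron of layer $L-1$ or $L$ *broad* if
$$
z_1\ge1\qquad\text{and}\qquad\frac1n\sum_j(z_j-z_1)^2\le\frac1{16}.
$$
By Lemma 2 the average has expectation at most $C/L^2$. Markov's inequality shows that a neuron is broad with conditional probability at least $1/8$. A broad neuron has $z_j\ge z_1/2$ on at least $3n/4$ examples, and satisfies $\sum_jz_j^2\le2nz_1^2$.

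Outside two exceptional events, layer $L-1$ has at least $m/16$ broad neurons $b$, and layer $L$ has at least $m/64$ broad neurons $a$ with $|v_a|\ge m^{-1/2}$. Take such a pair, let $e=W^L_{ab}$, and let $z$ belong to $b$. The nonzero entries of the column (7) have a common sign, and
$$
|\mathbf 1^\top J_e|\ge\frac{n|v_a|z_1}4,\qquad G_{ee}\le8nv_a^2z_1^2 .
$$
It follows that
$$
G_{ee}\ge(\mathbf 1^\top J_e)^2/n\ge\max\{t_0,\,G_{ee}/128\}.
$$
Since $t/\psi(t)$ is nondecreasing, summing over these pairs gives
$$
\lambda_{\max}(K)\ge\frac{\mathbf 1^\top K\mathbf 1}{n}\ge cm^2\frac{t_0}{\psi(t_0)} . \tag{8}
$$

*Smallest eigenvalue.* For a centered Gaussian vector $\omega$ and fixed vectors $h,\dot h$, the symmetry $\omega\mapsto-\omega$ gives
$$
\mathbb E\big[\mathbf 1\{\omega^\top h>0\}(\omega^\top\dot h)^2\big]\le\tfrac12\,\mathbb E(\omega^\top\dot h)^2 .
$$
Thus a hidden layer with fan-in $m$ does not increase the expected squared norm of a perturbation. For $e=W^\ell_{ab}$ this yields $\mathbb EJ_{ie}^2\le\mathbb E(h_i^{\ell-1})_b^2/m$. Since $\mathbb E\|h_i^\ell\|^2=m$ for $\ell\ge1$, summing over all weights, including $v$, gives
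$$
\mathbb E\operatorname{tr}G\le n(k+Lm)\le2nd/m=32\,d\,t_0 .
$$
By Markov's inequality, $\operatorname{tr}G\le32dt_0/\delta$ with probability at least $1-\delta$.

Every standard $\psi$ satisfies $t/\psi(t)\le(t_0+t)/\psi(t_0)$, as one checks separately for $t\le t_0$ and $t\ge t_0$. Hence
$$
n\lambda_{\min}(K)\le\operatorname{tr}K=\sum_e\frac{G_{ee}}{\psi(G_{ee})}\le\frac{33d}{\delta}\cdot\frac{t_0}{\psi(t_0)} .
$$
Combining this with (8) proves the bound. None of the events depends on $\psi$. If $k\le m$, then $d\le(L+1)m^2$. ∎

**Proof of Proposition 1.** *Part 1.* Let $X\in\mathbb R^{n\times k}$ have the inputs as rows. With one hidden layer, every nonzero column of $J$ has the form
$$
J_{ie}=\mathbf 1\{\omega^\top x_i>0\}\,\xi^\top x_i
$$
for some nonzero $\omega,\xi\in\mathbb R^k$.

For a unit vector $\xi$, we have $\mathbb E(\xi^\top x)^2=1$ and $\mathbb E(\xi^\top x)^4\le3$. Symmetry and the Paley-Zygmund inequality give
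$$
\Pr\big(\omega^\top x>0,\ |\xi^\top x|\ge1/2\big)\ge3/32 .
$$
These sets form a class of VC dimension $O(k)$. For $n\ge Ck$, the uniform law of large numbers [25] shows that each contains at least $n/20$ inputs, with probability $1-C\exp(-cn)$. With the same probability $\|X\|^2\le Cn$, since the rows are independent, isotropic and subgaussian [25]. Consequently $\|J_e\|^2\ge c\|X\xi\|^2$ for every possible nonzero column.

Let $\Pi$ be the orthogonal projection onto the range of $X$. Since $\langle J_e,X\xi\rangle=\|J_e\|^2$,
$$
\|\Pi J_e\|^2\ge\frac{\|J_e\|^4}{\|X\xi\|^2}\ge c\|J_e\|^2 .
$$
For diagonal $A$ and $K=JA^{-1}J^\top$, it follows that
$$
k\lambda_{\max}(K)\ge\operatorname{tr}(\Pi K)\ge c\operatorname{tr}K\ge cn\lambda_{\min}(K).
$$

*Part 2.* Since $k/\ln n\to\infty$, concentration on the sphere gives $u_{ij}^0=1+o(1)$ uniformly over $i\ne j$, with probability tending to one. The one-layer estimate (4), applied with $3\ln n$ in place of $\lambda$, then gives
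$$
u_{ij}^1=g(1)+o(1)=1-1/\pi+o(1).
$$
Lemma 3 applies to the second layer with $\rho_\pm=1/\pi+o(1)$, so $\sigma^2=\pi-1+o(1)$ and $r=1+o(1)$. Each of its neurons is active on example $i$ alone with probability at least $n^{-\pi-o(1)}$. Since $m\ge n^{3.2}$, with probability tending to one every example has such a neuron. The output weight of that neuron is private, and Corollary 1 applies. ∎
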